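\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\bx}{\bm{x}}
\DeclareMathOperator{\rank}{rank}

\title{Gradients detect dimension:\\ a polynomial degree bound for vanishing ideals}
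\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monomial-agnostic algorithms for vanishing ideals estimate the dimension of the variety behind the data from the rank of gradients at the data points. This rank can be smaller than the codimension, for instance when the data lie in the singular locus. We prove that a polynomial increase in degree removes the discrepancy at some data point. Suppose that polynomials of degree at most $t$ vanish on a nonempty set $X\subset\bC^n$, and that their complex zero set has dimension at most $d<n$ at every point of $X$. Then there are $n-d$ polynomials of degree at most $25n^4t$ that vanish on $X$ and have linearly independent gradients at some point of $X$. No smoothness, reducedness, or genericity is assumed. The elementary bound is exponential in $n-d$, and a factor linear in $n$ is unavoidable. For exact data, the theorem determines, up to a factor polynomial in $n$, the degree at which the $d_{\min}$ stopping rule of Kera and Hasegawa halts, and it gives a generalization bound for that rule. It also yields low-degree smooth covers of singular varieties. The proof compares three growth rates of the Hilbert function of fat points in positive characteristic.
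\end{abstract}

\section{Introduction}\label{sec:intro}
The vanishing ideal $\cI(X)$ of a set $X$ of points in $n$-space consists of the polynomial equations that all of these points satisfy. Algorithms that construct its generators degree by degree are used to learn equations from data~\citep{heldt,livni,breiding}. If such an algorithm runs to completion on a finite sample, its output describes the sample and excludes every other point. To learn a positive-dimensional variety, one has to stop earlier.

\citet[Section~5.2]{kera} proposed a stopping heuristic that uses only gradients at the data points. One fixes a target dimension $d$ and halts when the gradients of the equations found so far have rank $n-d$ at some data point. The test needs only linear algebra, and it requires neither monomials nor a term order.

The difficulty is that a gradient rank measures a tangent space. The equations may cut out a $d$-dimensional set while every data point is a singular or multiple solution. Local dimension then depends on higher-order information (see, e.g., \citealp{brysiewicz}). The test can succeed only after further equations, of higher degree, have been found. How high must the degree be?

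In this study, we show that a factor polynomial in $n$ is enough. Our main result, Theorem~\ref{thm:main}, reads as follows over $\bC$.

\begin{quote}\itshape
Let polynomials of degree at most $t$ vanish on a nonempty set $X\subset\bC^n$, and let their zero set have dimension at most $d<n$ at every point of $X$. Then $\cI(X)$ contains $n-d$ polynomials of degree at most $25n^4t$ whose gradients are linearly independent at some point of $X$.
\end{quote}

The bound does not depend on the number of points, their position, or their multiplicities as solutions. A projection argument gives the degree of the zero set as a bound, and this can be $t^{n-d}$ (Remark~\ref{rem:projection}). In the other direction, degree $(n-1)(t-1)$ is sometimes necessary (Proposition~\ref{prop:lower}).

When $X$ is a whole irreducible component of the zero set, a factor linear in $n$ follows from known methods, such as interpolation~\citep{cp} or multiplier ideals~\citep{lazarsfeld}. Our concern is an arbitrary subset, which may lie deep inside the singular locus. The usual way to reach such a subset is to adjoin Jacobian minors repeatedly, as in smooth stratification~\citep{gv} and deflation~\citep{hw}. Each round multiplies the degree bound. \citet{walsh}, refining \citet{cp}, studied the degrees at which the equations of an irreducible variety attain each codimension. We show that they attain the same \emph{gradient rank} within a factor of $25n^4$ in degree (Corollary~\ref{cor:partial}). We know of no earlier bound of this kind that is polynomial in $n$ and $t$.

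The proof does not iterate Jacobian minors. Let $H(T,r)$ be the number of linear conditions that vanishing to order $r$ on a finite set imposes on polynomials of degree at most $T$. We pass to a suitable subset of $X$ and prove three estimates. For polynomially large parameters, they have the following form up to absolute constants.
\begin{enumerate}
\item[(i)] Multiplying both $T$ and $r$ by $\lambda$ multiplies $H$ by at least $\lambda^n$.
\item[(ii)] If all gradient ranks are at most $k$, multiplying $r$ by $\lambda$ multiplies $H$ by at most $\lambda^k$.
\item[(iii)] Multiplying $T$ by $\lambda$ multiplies $H$ by at most $\lambda^d$.
\end{enumerate}
Together they force $k+d\ge n$. Only ratios of values of $H$ occur, so the degree of the variety and the multiplicities never enter.

Several ingredients have precedents. Estimate (i) combines a counting argument in the style of \citet{lech} with the Frobenius containment used by \citet{hh}. Frobenius expansions also appear in recent proofs of Demailly's inequality; see \citet{pokora}. Differentiating sections and counting jets, as in (ii), is familiar from the study of Seshadri constants~\citep{ekl,ambro}. The observation that a polynomial with zero gradient on $X$ supplies further equations underlies the validity proof of \citet[Section~3.1]{kera}. Estimate (iii) uses Frobenius roots at an $F$-threshold and their degree bound, as in \citet{bms}.

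\paragraph{Organization of the paper.} Section~\ref{sec:prelim} fixes notation and describes the stopping rule. Section~\ref{sec:main} proves the main theorem and the lower bound. Section~\ref{sec:rule} derives guarantees for the stopping rule, and Section~\ref{sec:further} gives applications to singular varieties.

\section{Preliminaries}\label{sec:prelim}
\subsection{Basic definitions and notations}
Let $\bK$ be an algebraically closed field, let $\cP=\bK[x_1,\ldots,x_n]$, and let $\bN=\{0,1,\ldots\}$. For $S\subset\cP$, we write $S_{\le T}$ for its elements of degree at most $T$ and $\cZ(S)\subset\bK^n$ for its zero set. The product of two subspaces of $\cP$ is the span of the products of their elements. The maximal ideal of a point $\bx$ is $\fm_{\bx}$. The dimension of an algebraic set at $\bx$ is the largest dimension of a component through $\bx$. For $X\subset\bK^n$ and $h\in\cP$, we put $X_h=\{\bx\in X\mid h(\bx)\ne0\}$.

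\begin{definition}
The \textbf{gradient rank} of $X\subset\bK^n$ at $\bx\in X$ in degree $T$ is
\[
\rho_T(\bx;X)=\dim\{\nabla g(\bx)\mid g\in\cI(X)_{\le T}\}.
\]
\end{definition}

\begin{definition}
Let $0\le d<n$ and $t\ge1$ be integers. A set $X\subset\bK^n$ is \textbf{$(d,t)$-confined} if it is nonempty and $\cZ(\cI(X)_{\le t})$ has dimension at most $d$ at every point of $X$.
\end{definition}

Every nonempty subset of a $(d,t)$-confined set is $(d,t)$-confined. If $g$ vanishes on $X_h$, then $hg$ vanishes on $X$, and $\nabla(hg)=h\nabla g$ on $X_h$. Hence
\begin{equation}\label{eq:localize}
\rho_{T+\deg h}(\bx;X)\ge\rho_T(\bx;X_h)\qquad(\bx\in X_h).
\end{equation}

\begin{definition}
For integers $T\ge0$ and $r\ge1$, the \textbf{Hilbert function of order $r$} of $X$ is
\[
H_X(T,r)=\dim \cP_{\le T}/(\cI(X)^r)_{\le T}.
\]
We abbreviate $H_X(T,1)$ to $H_X(T)$.
\end{definition}

This function is nondecreasing in both arguments, and it is positive if $X\neq\emptyset$. For finite $X$, the ideal $\cI(X)^r=\bigcap_{\bx\in X}\fm_{\bx}^r$ consists of the polynomials that vanish to order at least $r$ at every point.

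We use the following standard averaging inequality twice. Here $\bm{e}_i$ is the $i$-th unit vector and $|\alpha|=\sum_i\alpha_i$.

\begin{lemma}\label{lem:average}
Let $k\ge0$ and $0\le a\le b$ be integers. Let $\eta\ge0$ be a function on $\{\alpha\in\bN^k\mid|\alpha|\le b\}$ that is nonincreasing in each coordinate. Then
\[
\sum_{|\alpha|\le b}\eta(\alpha)\le\Big(\frac{b+1}{a+1}\Big)^k\sum_{|\alpha|\le a}\eta(\alpha).
\]
\end{lemma}
\begin{proof}
Put $\Sigma_s=\sum_{|\alpha|\le s}\eta(\alpha)$. For $1\le s\le b$ and $|\alpha|\le s$, monotonicity gives
\[
s\,\eta(\alpha)\le(s-|\alpha|)\,\eta(\alpha)+\sum_{i:\,\alpha_i>0}\alpha_i\,\eta(\alpha-\bm{e}_i).
\]
Sum over $|\alpha|\le s$. On the right, each $\eta(\beta)$ with $|\beta|\le s-1$ receives the weight $(s-|\beta|)+\sum_i(\beta_i+1)=s+k$. Thus $\Sigma_s\le(1+k/s)\Sigma_{s-1}\le(1+1/s)^k\Sigma_{s-1}$. Apply this for $s=a+1,\ldots,b$.
\end{proof}

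\subsection{The normalized VCA with a dimension restriction}
For real data we take $\bK=\bC$. Gradient ranks and Hilbert functions are computed from ranks of matrices, so they are the same over $\bR$ and $\bC$. Dimensions of zero sets are complex dimensions unless stated otherwise.

For finite nonempty $X\subset\bR^n$, the normalized vanishing component analysis (VCA) constructs, degree by degree, a set $F$ of nonvanishing polynomials and a set $G$ of vanishing polynomials. We consider only the threshold $\epsilon=0$, and we need only the following properties \citep{livni,kera}: the set $G$ is contained in $\cI(X)$, every $g\in\cI(X)$ lies in $\langle G_{\le\deg g}\rangle$, and $|F_{\le T}|=H_X(T)$.

It follows that $\cZ(G_{\le T})=\cZ(\cI(X)_{\le T})$. By the product rule, the gradients of $G_{\le T}$ at $\bx\in X$ have rank $\rho_T(\bx;X)$. The estimate $d_{\min}$ of \citet{kera} in degree $T$ is therefore
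\[
d_{\min}(T)=n-\max_{\bx\in X}\rho_T(\bx;X).
\]

\begin{algorithm}[The $d_{\min}$ rule]\label{alg:rule}
Given $X$ and $0\le d<n$, run the normalized VCA with $\epsilon=0$. Stop at the first degree $T$ with $d_{\min}(T)\le d$, and return $(F_{\le T},G_{\le T})$.
\end{algorithm}

We call this degree the \textbf{stopping degree} and denote it by $\tau_d(X)$. It is finite because the gradients of $\cI(X)$ have rank $n$ at every point of a finite set.

\begin{remark}\label{rem:projection}
Suppose that $X$ lies in an algebraic set $V$ of dimension at most $d$. Let $\deg V$ be the sum of the degrees of its components. Then $\tau_d(X)\le\deg V$.

Otherwise, the common kernel of the gradients in degree $\deg V$ has dimension at least $d+1$ at each data point. A general linear map $\pi:\bC^n\to\bC^{d+1}$ is surjective on all these kernels. A nonzero polynomial $g$ of least degree vanishing on $\pi(X)$ has degree at most $\deg V$. By minimality, $\nabla g$ is nonzero somewhere on $\pi(X)$, and $g\circ\pi$ gives a contradiction.

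For a general complete intersection of equations of degree $t$, this bound is $t^{n-d}$.
\end{remark}

\section{Gradient rank and dimension}\label{sec:main}
We state the main theorem now and prove it after three propositions.

\begin{theorem}\label{thm:main}
Let $\bK$ have characteristic zero or characteristic greater than $16n^2$. If $X\subset\bK^n$ is $(d,t)$-confined, then some $\bx\in X$ satisfies
\[
\rho_{25n^4t}(\bx;X)\ge n-d.
\]
\end{theorem}

In Sections~\ref{sec:both}--\ref{sec:degree}, $\bK$ has characteristic $p>0$, the set $X$ is finite and nonempty, and $I=\cI(X)$. Characteristic zero is treated in Section~\ref{sec:proof}.

Let $q$ be a power of $p$. Grouping exponents by their residues modulo $q$ gives each $f\in\cP$ a unique expansion
\begin{equation}\label{eq:expansion}
f=\sum_{\alpha\in\{0,\ldots,q-1\}^n}x^\alpha\,\phi_\alpha(f)^q .
\end{equation}
The maps $\phi_\alpha:\cP\to\cP$ are additive and satisfy
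\begin{equation}\label{eq:phi}
\phi_\alpha(g^qf)=g\,\phi_\alpha(f),\qquad \deg\phi_\alpha(f)\le(\deg f)/q .
\end{equation}
For an ideal $\fa$, let $\fa^{[q]}$ be the ideal generated by the $q$-th powers of its elements. Equations~\eqref{eq:expansion} and~\eqref{eq:phi} show that
\begin{equation}\label{eq:member}
f\in\fa^{[q]}\iff\phi_\alpha(f)\in\fa\ \text{ for all }\alpha .
\end{equation}

\subsection{Growth in degree and order together}\label{sec:both}

\begin{proposition}\label{prop:both}
For all integers $T\ge0$ and $r,\lambda\ge1$,
\[
H_X\big(\lambda(T+n),\lambda(r+n)\big)\ge\lambda^nH_X(T,r).
\]
\end{proposition}
\begin{proof}
We first prove the inequality when $\lambda=q$ is a power of $p$. We have
\[
I^{q(r+n)}\subset(I^r)^{[q]}.
\]
It suffices to check this locally at each $\bx\in X$, where $I$ equals $\fm_{\bx}$. In coordinates centered at $\bx$, a monomial with exponent $\beta$ and $|\beta|\ge q(r+n)$ satisfies $\sum_i\lfloor\beta_i/q\rfloor\ge r$. It is therefore divisible by the $q$-th power of a monomial in $\fm_{\bx}^r$.

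Choose $H_X(T,r)$ polynomials $b_i\in\cP_{\le T}$ that are independent modulo $I^r$. The image of $\sum_{\beta,i}c_{\beta i}x^\beta b_i^q$, with $\beta\in\{0,\ldots,q-1\}^n$, under $\phi_\alpha$ is $\sum_ic_{\alpha i}^{1/q}b_i$. By Eq.~\eqref{eq:member}, the polynomials $x^\beta b_i^q$ are independent modulo $(I^r)^{[q]}$, and hence modulo $I^{q(r+n)}$. Their degrees are at most $q(T+n)$, so
\begin{equation}\label{eq:up}
H_X\big(q(T+n),q(r+n)\big)\ge q^nH_X(T,r).
\end{equation}

Next, for all integers $N,r'\ge1$ and $T'\ge0$, we claim that
\begin{equation}\label{eq:down}
H_X(NT',Nr')\le N^nH_X(T',r').
\end{equation}
Fix a degree-compatible term order. Then $H_X(T',r')$ counts the monomials of degree at most $T'$ that are standard for $I^{r'}$, that is, not leading monomials of its elements. Let $x^\beta$ be standard for $I^{Nr'}$, with $|\beta|\le NT'$, and put $\gamma=\lfloor\beta/N\rfloor$ coordinatewise. Then $|\gamma|\le T'$. If $x^\gamma$ were the leading monomial of some $g\in I^{r'}$, the leading monomial of $g^N\in I^{Nr'}$ would divide $x^\beta$. So $x^\gamma$ is standard for $I^{r'}$. The map $\beta\mapsto\gamma$ is at most $N^n$-to-one, which proves Eq.~\eqref{eq:down}.

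Finally, take $N=\lceil q/\lambda\rceil$, $T'=\lambda(T+n)$, and $r'=\lambda(r+n)$. Equations~\eqref{eq:up} and~\eqref{eq:down}, together with monotonicity, give
\[
q^nH_X(T,r)\le H_X(NT',Nr')\le\lceil q/\lambda\rceil^nH_X(T',r').
\]
Letting $q\to\infty$ proves the proposition.
\end{proof}

\subsection{Growth in the order}\label{sec:order}
The gradient rank is first-order information. It nevertheless controls vanishing to higher orders, because $\cP_{\le T}$ is closed under differentiation.

\begin{proposition}\label{prop:order}
Let $0\le k\le n$, and suppose that $\rho_T(\bx;X)\le k$ for every $\bx\in X$. Then, for $1\le r\le r'\le p$,
\[
H_X(T,r')\le(r'/r)^kH_X(T,r).
\]
\end{proposition}
\begin{proof}
Let $W_{\bx}\subset\bK^n$ be the common kernel of the differentials at $\bx$ of the elements of $I_{\le T}$. It has codimension at most $k$. A general $k$-dimensional subspace $L$ therefore satisfies $L+W_{\bx}=\bK^n$ for all $\bx\in X$. Fix a basis $\bm{v}_1,\ldots,\bm{v}_k$ of $L$. For $f\in\cP_{\le T}$ and $\alpha\in\bN^k$, define the function $c_\alpha(f):X\to\bK$ by
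\[
f(\bx+y_1\bm{v}_1+\cdots+y_k\bm{v}_k)=\sum_\alpha c_\alpha(f)(\bx)\,y^\alpha .
\]
We claim that, for $1\le s\le r'$ and $f\in\cP_{\le T}$,
\begin{equation}\label{eq:slice}
f\in I^s\iff c_\alpha(f)=0\ \text{ for all }|\alpha|<s .
\end{equation}

The forward implication is clear. For the converse, let $f\notin I^s$. Let $\mu<s$ be the least order of vanishing of $f$ on $X$, attained at $\bx$. If $\mu=0$, then $c_0(f)\ne0$. Otherwise, let $\Phi\ne0$ be the form of degree $\mu$ in the Taylor expansion of $f$ at $\bx$. For every $\gamma\in\bN^n$ with $|\gamma|=\mu-1$, the derivative $\partial^\gamma f$ vanishes on all of $X$, so it belongs to $I_{\le T}$. Its linear part at $\bx$ is $\partial^\gamma\Phi$. Hence
\[
\partial^\gamma\partial_{\bm{w}}\Phi=0\qquad(|\gamma|=\mu-1,\ \bm{w}\in W_{\bx}).
\]
Since $\mu<p$, it follows that $\partial_{\bm{w}}\Phi=0$, and then that $\Phi$ is invariant under translation by $W_{\bx}$. As $L+W_{\bx}=\bK^n$, the restriction of $\Phi$ to $L$ is nonzero. So $c_\alpha(f)(\bx)\ne0$ for some $\alpha$ with $|\alpha|=\mu$. This proves Eq.~\eqref{eq:slice}.

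Fix a degree-compatible term order $\prec$ on $\bN^k$, and put
\[
\eta(\alpha)=\dim\{c_\alpha(f)\mid f\in\cP_{\le T},\ c_\beta(f)=0\text{ for all }\beta\prec\alpha\}.
\]
By Eq.~\eqref{eq:slice}, $H_X(T,s)=\sum_{|\alpha|<s}\eta(\alpha)$ for $s\le r'$.

We have $c_\beta(\partial_{\bm{v}_i}f)=(\beta_i+1)c_{\beta+\bm{e}_i}(f)$. Suppose that $c_\beta(f)=0$ for all $\beta\prec\alpha+\bm{e}_i$. Then $c_\beta(\partial_{\bm{v}_i}f)=0$ for all $\beta\prec\alpha$, and $c_\alpha(\partial_{\bm{v}_i}f)=(\alpha_i+1)c_{\alpha+\bm{e}_i}(f)$. If $|\alpha|+1<r'$, the scalar $\alpha_i+1$ is nonzero, so $\eta(\alpha+\bm{e}_i)\le\eta(\alpha)$. Lemma~\ref{lem:average} with $a=r-1$ and $b=r'-1$ completes the proof.
\end{proof}

\subsection{Growth in the degree}\label{sec:degree}
On a $d$-dimensional variety, Noether normalization writes every polynomial as a combination of finitely many fixed polynomials, with coefficients that are polynomials in $d$ linear forms. We have no useful bound on the degrees of the fixed polynomials. The next lemma obtains one by taking $q$-th roots, which divide the unknown constants by $q$. The price is a multiplier $h$ that may vanish on part of $X$.

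For linear forms $u_1,\ldots,u_d$, let $A_N$ denote the span of the products $u^\gamma$ with $\gamma\in\bN^d$ and $|\gamma|\le N$.

\begin{lemma}\label{lem:noether}
Let $X$ be $(d,t)$-confined. There are linear forms $u_1,\ldots,u_d$ and a polynomial $h\in\cP_{\le nt}$ such that $X_h\ne\emptyset$ and, for every $N\ge0$,
\begin{equation}\label{eq:noether}
h\,\cP_{\le N}\subset A_N\,\cP_{\le2nt}+I_{\le2nt}\,\cP_{\le N}.
\end{equation}
\end{lemma}
\begin{proof}
Let $f_1,\ldots,f_\ell$ be a basis of $I_{\le t}$, and let $\fa=\langle f_1,\ldots,f_\ell\rangle$.

\emph{Step 1: an inclusion with an unspecified constant.} In a primary decomposition of $\fa$, let $\fq$ be the intersection of the components whose zero sets meet $X$. Let $\fq'$ be the intersection of the others. Confinement gives $\dim\cP/\fq\le d$. Since $\fq'$ has no zero in $X$, it contains a polynomial $\theta$ that equals $1$ on $X$. Note that $\theta\fq\subset\fa$.

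The graded ring associated with the degree filtration of $\cP/\fq$ also has dimension at most $d$. By homogeneous Noether normalization, it is a finite module over the algebra generated by some linear forms $u_1,\ldots,u_d$. Suppose that it is generated in degrees at most $C_0$. Induction on $N$ gives
\[
\cP_{\le N}\subset A_N\cP_{\le C_0}+\fq_{\le N}.
\]
There is also a constant $C_1$ such that $\fa_{\le N}\subset\sum_if_i\cP_{\le N+C_1}$ for all $N$. To see this, divide by a degree-compatible Gr\"obner basis of $\fa$, and express its finitely many elements in terms of the $f_i$. Multiplying the displayed inclusion by $\theta$, we obtain a constant $C\ge\deg\theta$ such that
\begin{equation}\label{eq:soft}
\theta\,\cP_{\le N}\subset A_N\cP_{\le C}+\sum_if_i\,\cP_{\le N+C}\qquad\text{for all }N\ge0 .
\end{equation}

\emph{Step 2: the choice of $h$.} Fix a power $q>C$ of $p$. Consider products of the $f_i$, allowing repetitions and the empty product. Let $Q$ have the largest number of factors among the products that lie outside $\fm_{\bx}^{[q]}$ for at least one $\bx\in X$. Since $\fm_{\bx}^{n(q-1)+1}\subset\fm_{\bx}^{[q]}$, this number is at most $n(q-1)$. Thus $Q$ and all the $Qf_i$ have degree at most $nqt$. By maximality,
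\begin{equation}\label{eq:threshold}
Qf_i\in\fm_{\bx}^{[q]}\qquad\text{for all $i$ and all }\bx\in X .
\end{equation}

Choose $\bx_0\in X$ with $Q\notin\fm_{\bx_0}^{[q]}$. The polynomial $\theta$ is invertible modulo this ideal, so $Q\theta\notin\fm_{\bx_0}^{[q]}$. By Eq.~\eqref{eq:member}, one of the maps $\phi_\alpha$, which we call $\phi$, gives a polynomial
\[
h=\phi(Q\theta)\quad\text{with}\quad h(\bx_0)\ne0 .
\]
Its degree is at most $\lfloor(nqt+C)/q\rfloor=nt$.

\emph{Step 3: taking roots.} Let $g\in\cP_{\le N}$. Equation~\eqref{eq:soft}, applied to $g^q$, gives
\[
\theta g^q=\sum_{|\gamma|\le qN}u^\gamma b_\gamma+\sum_if_ia_i,\qquad\deg b_\gamma\le C,\quad\deg a_i\le qN+C .
\]
Write $\gamma=q\gamma'+\gamma''$ with $\gamma''\in\{0,\ldots,q-1\}^d$, and expand each $a_i$ as in Eq.~\eqref{eq:expansion}. Multiplying by $Q$ and applying $\phi$ yields
\[
hg=\sum_\gamma u^{\gamma'}\,\phi(Qu^{\gamma''}b_\gamma)+\sum_{i,\alpha}\phi(Qf_ix^\alpha)\,\phi_\alpha(a_i).
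\]
We estimate degrees by Eq.~\eqref{eq:phi}, using $C<q$. In the first sum, $|\gamma'|\le N$ and $\deg\phi(Qu^{\gamma''}b_\gamma)\le nt+d\le2nt$. In the second sum, $\deg\phi_\alpha(a_i)\le N$ and $\deg\phi(Qf_ix^\alpha)\le nt+n\le2nt$. Finally, $\phi(Qf_ix^\alpha)$ vanishes on $X$ by Eqs.~\eqref{eq:threshold} and~\eqref{eq:member}. This proves Eq.~\eqref{eq:noether}.
\end{proof}

\begin{proposition}\label{prop:degree}
Let $X$ be $(d,t)$-confined. There is $h\in\cP_{\le nt}$ such that $E=X_h$ is nonempty and
\[
H_E(N,r)\le\Big(\frac{N+1}{S+1}\Big)^dH_E(S+2nrt,r)
\]
for all integers $r\ge1$ and $N\ge S\ge0$.
\end{proposition}
\begin{proof}
Take $h$ and $u_1,\ldots,u_d$ from Lemma~\ref{lem:noether}. Induction on $r$ gives
\[
h^r\cP_{\le N}\subset A_N\cP_{\le2nrt}+(I_{\le2nt})^r\,\cP_{\le N}.
\]
Indeed, to pass from $r$ to $r+1$, multiply by $h$ and apply Eq.~\eqref{eq:noether} to the factor $h\cP_{\le N}$ in the last term.

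Now work in $\cP/\cI(E)^r$, and let $U$ be the image of $\cP_{\le2nrt}$. In this algebra the last term is zero, and $h$ is invertible. Therefore
\[
H_E(N,r)\le\dim A_NU,\qquad\text{while}\qquad\dim A_SU\le H_E(S+2nrt,r).
\]

Fix a degree-compatible term order on $\bN^d$. Put $U_{\prec\gamma}=\sum_{\beta\prec\gamma}u^\beta U$, and let $\eta(\gamma)$ be the dimension of $(u^\gamma U+U_{\prec\gamma})/U_{\prec\gamma}$. Then $\dim A_sU=\sum_{|\gamma|\le s}\eta(\gamma)$ for every $s$. Multiplication by $u_i$ maps the quotient indexed by $\gamma$ onto the quotient indexed by $\gamma+\bm{e}_i$. Hence $\eta$ is nonincreasing in each coordinate, and Lemma~\ref{lem:average} gives the result.
\end{proof}

\subsection{Proof of the main theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $T=25n^4t$. Some finite nonempty subset of $X$ has the same vanishing polynomials of degree at most $T$ as $X$. We may therefore assume that $X$ is finite.

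\emph{Characteristic $p>16n^2$.} Take $h$ and $E=X_h$ from Proposition~\ref{prop:degree}, and set
\[
c=n-d,\qquad r=cn,\qquad B=2nrt+n,\qquad S=dB,
\]
\[
T_0=S+2nrt,\qquad T_1=8(T_0+n)=8(d+1)B .
\]
Suppose that $\rho_{T_1}(\bx;E)\le c-1$ for every $\bx\in E$. Note that $8(r+n)\le16n^2<p$. Propositions~\ref{prop:both}, \ref{prop:order}, and~\ref{prop:degree}, in this order, give
\begin{align*}
8^nH_E(T_0,r)&\le H_E\big(T_1,8(r+n)\big)\\
&\le8^{c-1}\Big(1+\frac1c\Big)^{c-1}H_E(T_1,r)\\
&\le8^{c-1}\Big(1+\frac1c\Big)^{c-1}\Big(\frac{T_1+1}{S+1}\Big)^dH_E(T_0,r).
\end{align*}
For $d\ge1$, we have $(T_1+1)/(S+1)\le T_1/S=8(1+1/d)$. So the $d$-th power of this ratio is at most $\mathrm{e}\cdot8^d$, and the same bound is trivial for $d=0$. Also $(1+1/c)^{c-1}\le\mathrm{e}$. Dividing by $8^{n-1}H_E(T_0,r)>0$, we obtain $8\le\mathrm{e}^2$, which is false.

Thus $\rho_{T_1}(\bx;E)\ge n-d$ for some $\bx\in E$. Since $c\le n$ and $d+1\le n$,
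\[
T_1+\deg h\le16(d+1)cn^2t+8(d+1)n+nt\le25n^4t .
\]
The conclusion follows from Eq.~\eqref{eq:localize}.

\emph{Characteristic zero.} Suppose that $X$ is a finite counterexample. We record this fact by finitely many algebraic data.

Let $f_1,\ldots,f_\ell$ be a basis of $\cI(X)_{\le t}$. For each $\bx\in X$, confinement provides $v_1,\ldots,v_d\in\fm_{\bx}$ such that $\bx$ is an isolated common zero of the $f_i$ and the $v_j$. Hence, for some $\nu$,
\begin{equation}\label{eq:witness}
\fm_{\bx}^\nu\subset\langle f_1,\ldots,f_\ell,v_1,\ldots,v_d\rangle+\fm_{\bx}^{\nu+1}.
\end{equation}
This inclusion is witnessed by finitely many polynomial identities.

Let $M$ be the matrix of values on $X$ of the monomials of degree at most $T$, with one row per point. Let $M_{\bx}$ be obtained by appending the $n$ rows of partial derivatives at $\bx$. Then
\begin{equation}\label{eq:ranks}
\rho_T(\bx;X)=\rank M_{\bx}-\rank M .
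\end{equation}

Let $R\subset\bK$ be the subring generated by the coordinates of the points, the coefficients of all the polynomials just chosen, the number $1/(16n^2)!$, and the inverse of a nonzero minor of $M$ of size $\rank M$. The quotient of this finitely generated ring by a maximal ideal is a finite field of characteristic greater than $16n^2$. Reduce all the data to its algebraic closure.

The reduced $f_i$ vanish on the reduced points, and Eq.~\eqref{eq:witness} still holds. By Nakayama's lemma and Krull's height theorem, the reduced set is $(d,t)$-confined. The rank of $M$ is unchanged, and the rank of $M_{\bx}$ does not increase. By Eq.~\eqref{eq:ranks}, the reduced set is again a counterexample. This contradicts the case already proved.
\end{proof}

\subsection{A lower bound}
The factor $25n^4$ cannot be replaced by one that is sublinear in $n$, even for real data on a reduced curve.

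\begin{proposition}\label{prop:lower}
For all $n,t\ge2$, there is a finite $(1,t)$-confined set $X\subset\bR^n$ with $\tau_1(X)\ge(n-1)(t-1)$.
\end{proposition}
\begin{proof}
Take $n-1$ groups of $t$ real affine hyperplanes, all in general position. Let $f_i$ be the product of the equations in the $i$-th group. The zero set of $f_1,\ldots,f_{n-1}$ is a union of lines, one for each choice of a hyperplane from every group. Let $X$ consist of the points of these lines that lie on $n$ of the hyperplanes.

Each line contains $(n-1)(t-1)$ points of $X$, one on each remaining hyperplane. Each point of $X$ lies on two of the lines. A polynomial of degree less than $(n-1)(t-1)$ that vanishes on $X$ therefore vanishes on all the lines. At each point of $X$, its gradient annihilates the directions of both lines through that point. So all gradient ranks in these degrees are at most $n-2$.
\end{proof}

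\section{Guarantees for the dimension restriction}\label{sec:rule}
Throughout this section, $X\subset\bR^n$ is finite and nonempty, and the computation is exact.

\subsection{The stopping degree}
Theorem~\ref{thm:main} gives $\tau_d(X)\le25n^4t$ for every $(d,t)$-confined data set. The rule can also stop because only a part of the data is low-dimensional. Allowing for this gives a two-sided description.

\begin{definition}
The \textbf{confinement degree} $\sigma_d(X)$ is the least $t\ge1$ such that $X_h$ is $(d,t)$-confined for some $h\in\cP_{\le t}$.
\end{definition}

This quantity is defined by dimensions of zero sets and makes no reference to derivatives.

\begin{theorem}\label{thm:stop}
For every $X$ and every $0\le d<n$,
\[
\sigma_d(X)/n\le\tau_d(X)\le26n^4\sigma_d(X).
\]
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:main} for $X_h$ and Eq.~\eqref{eq:localize}. For the lower bound, put $\tau=\tau_d(X)$. There are $n-d$ elements of $\cI(X)_{\le\tau}$ whose Jacobian matrix has a maximal minor $J$ with $X_J\ne\emptyset$. Their zero set is smooth of dimension $d$ at every point of $X_J$. Since $\deg J\le n\tau$, we get $\sigma_d(X)\le n\tau$.
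\end{proof}

If the estimate $d_{\min}$ stays constant over a polynomially long range of degrees, it is the dimension of an actual real manifold.

\begin{proposition}\label{prop:plateau}
Suppose that $d_{\min}(t)=d_{\min}(26n^4t)=d$, where $t\ge1$ and $1\le d<n$. Then, near some data point, the real zero set of $G_{\le t}$ is a smooth manifold of dimension $d$.
\end{proposition}
\begin{proof}
Choose $g_1,\ldots,g_{n-d}\in G_{\le t}$ with a maximal Jacobian minor $J$ such that $X_J\ne\emptyset$. Put $Z=\cZ(G_{\le t})$. If $Z$ had dimension at most $d-1$ at every point of $X_J$, then $X_J$ would be $(d-1,t)$-confined. Theorem~\ref{thm:main} and Eq.~\eqref{eq:localize} would give $d_{\min}(25n^4t+nt)\le d-1$, contrary to the assumption.

So $Z$ has dimension at least $d$ at some $\bx\in X_J$. Near $\bx$, it is contained in the smooth $d$-dimensional set $\cZ(g_1,\ldots,g_{n-d})$, so the two sets coincide there. The real implicit function theorem completes the proof.
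\end{proof}

\subsection{The points that pass the test}
Theorem~\ref{thm:main} provides one point with large gradient rank. In fact, there are enough such points to determine all equations of a prescribed degree.

\begin{proposition}
Let $X$ be $(d,t)$-confined, let $b\in\bN$, and put
\[
D=\{\bx\in X\mid\rho_{25n^4t+b}(\bx;X)\ge n-d\}.
\]
Then $\cI(D)_{\le b}=\cI(X)_{\le b}$.
\end{proposition}
\begin{proof}
Let $h\in\cP_{\le b}$ not vanish on all of $X$. Then $X_h$ is $(d,t)$-confined. By Theorem~\ref{thm:main} and Eq.~\eqref{eq:localize}, it contains a point of $D$. So $h\notin\cI(D)$.
\end{proof}

\begin{example}
One cannot require the rank condition at every point. Let $X\subset\bR^3$ consist of the origin and $N$ further points on each of the first two coordinate axes. The equations $x_3$ and $x_1x_2$ show that $X$ is $(1,2)$-confined. Yet the gradient rank at the origin is $1$ in all degrees from $1$ to $N$. Thus the alternative $d_{\max}$ rule of \citet{kera}, which tests every point with a nonzero gradient, admits no bound that is independent of the sample size.
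\end{example}

\subsection{Generalization}
The purpose of stopping early is to obtain equations that hold for unseen data. The following guarantee allows the distribution to have atoms and to put mass on the singular locus.

\begin{theorem}\label{thm:general}
Let $V\subset\bC^n$ have dimension at most $d<n$ and be the zero set of polynomials of degree at most $t$. Let $\bx_1,\ldots,\bx_{m+1}$, with $m\ge1$, be independent samples from a Borel probability measure on $V\cap\bR^n$. Run Algorithm~\ref{alg:rule} on $X=\{\bx_1,\ldots,\bx_m\}$, and put
\[
T=25n^4t,\qquad N=\deg V\binom{T+d}{d}.
\]
\begin{enumerate}
\item The algorithm stops by degree $T$ and returns at most $N$ nonvanishing polynomials.
\item With probability at least $1-N/(m+1)$, all the returned equations hold at $\bx_{m+1}$.
\item Suppose in addition that the measure is supported on an irreducible variety $Y$ and gives zero mass to its proper subvarieties. Then, almost surely, the gradient rank in the stopping degree is at least $n-d$ at every point of $X$.
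\end{enumerate}
\end{theorem}
\begin{proof}
We use the bound of \citet{chardin}: an irreducible variety $W$ of dimension $k$ satisfies $H_W(T)\le\deg W\binom{T+k}{k}$. Summing over components gives $H_V(T)\le N$.

(1) This follows from Theorem~\ref{thm:main} and $H_X(T)\le H_V(T)$.

(2) We use the standard leave-one-out argument. Call an index $i\le m+1$ exceptional if some polynomial of degree at most $T$ vanishes at all $\bx_j$ with $j\ne i$ but not at $\bx_i$. Such polynomials, one for each exceptional index, are linearly independent on $V$. So at most $N$ indices are exceptional. By symmetry, the index $m+1$ is exceptional with probability at most $N/(m+1)$. When it is not exceptional, all the returned equations hold at $\bx_{m+1}$.

(3) By Eq.~\eqref{eq:ranks}, the gradient rank at $\bx_i$ in a fixed degree is constant on a dense Zariski-open subset of $Y^m$. By symmetry, the constant does not depend on $i$. By Fubini's theorem and induction on $m$, proper subvarieties of $Y^m$ have measure zero. Hence, almost surely, all sample points have the same gradient rank in every degree.
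\end{proof}

\section{Further applications of the degree bound}\label{sec:further}
Theorem~\ref{thm:main} also applies to infinite sets. In this section $\bK=\bC$, and we write $\Lambda=25n^4$.

\subsection{Transversal equations of a variety}
Let $Y$ be an irreducible variety of codimension $c\ge1$. Following \citet{walsh}, its \textbf{partial degree} $\delta_i(Y)$, for $1\le i\le c$, is the least $t$ such that every component of $\cZ(\cI(Y)_{\le t})$ containing $Y$ has codimension at least $i$.

If $i$ equations of $Y$ have independent gradients at a general point of $Y$, one of them must have degree at least $\delta_i(Y)$. All these lower bounds are attained simultaneously, up to the factor $\Lambda$.

\begin{corollary}\label{cor:partial}
There are $g_1,\ldots,g_c\in\cI(Y)$ with $\deg g_i\le\Lambda\delta_i(Y)$ whose gradients are linearly independent at a general point of $Y$.
\end{corollary}
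\begin{proof}
Fix $i$ and put $t=\delta_i(Y)$. Remove from $Y$ the components of $\cZ(\cI(Y)_{\le t})$ that do not contain $Y$. The remaining set is dense in $Y$ and $(n-i,t)$-confined. By Theorem~\ref{thm:main}, the gradients of $\cI(Y)_{\le\Lambda t}$ have rank at least $i$ over the function field of $Y$. We can therefore choose $g_1,\ldots,g_c$ one after another.
\end{proof}

\subsection{Smooth covers of singular varieties}
Let $g_1,\ldots,g_{n-k}\in\cP_{\le T}$, and let $J$ be a maximal minor of their Jacobian matrix. We call the smooth set $\cZ(g_1,\ldots,g_{n-k})_J$ a \textbf{regular piece} of dimension $k$ and degree at most $T$.

\begin{corollary}
Let $V$ have dimension $d<n$ and be the zero set of polynomials of degree at most $t$.
\begin{enumerate}
\item The set $V$ is contained in a union of at most $H_V(n\Lambda t)$ regular pieces of dimension $d$ and degree at most $\Lambda t$.
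\item The set $V$ is equal to a finite union of connected components of regular pieces of degree at most $\Lambda^{d+1}t$.
\end{enumerate}
\end{corollary}
\begin{proof}
(1) Put $V_0=V$. If $V_j\ne\emptyset$, Theorem~\ref{thm:main} gives $n-d$ equations of $V_j$ of degree at most $\Lambda t$, with a maximal Jacobian minor $J_j$ that is not identically zero on $V_j$. The corresponding regular piece contains $(V_j)_{J_j}$. Put $V_{j+1}=V_j\cap\cZ(J_j)$ and repeat. All earlier minors vanish on $V_j$, and $J_j$ does not. The minors are therefore linearly independent on $V$. They have degree at most $n\Lambda t$, which bounds the number of steps.

(2) Let $Y\subset V$ be irreducible and closed. Let $k(s)$ be the largest dimension of a component of $\cZ(\cI(Y)_{\le s})$ containing $Y$. For $s\ge t$, this is a nonincreasing function with values in $\{0,\ldots,d\}$. So $k(s)=k(\Lambda s)$ for some $s\in\{t,\Lambda t,\ldots,\Lambda^dt\}$. Call the common value $k$.

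Corollary~\ref{cor:partial} gives $n-k$ elements of $\cI(Y)_{\le\Lambda s}$ with a maximal Jacobian minor $J$ such that $Y_J\ne\emptyset$. Let $W\supset Y$ be a $k$-dimensional component of $\cZ(\cI(Y)_{\le\Lambda s})\subset V$. Then $W_J$ is a closed irreducible subset of the associated regular piece and has the same dimension. Since the piece is smooth, $W_J$ is one of its connected components. It lies in $V$ and contains the dense open subset $Y_J$ of $Y$. Noetherian induction completes the proof.
\end{proof}

\section{Conclusion}
If equations of degree $t$ confine a set to complex dimension $d$, then gradients detect this at some point of the set by degree $25n^4t$. This gives the $d_{\min}$ rule a guarantee for arbitrary exact data, including data in the singular locus. The best possible factor lies between order $n$ and order $n^4$, and we have not determined it. Our results assume $\epsilon=0$, and their hypotheses concern complex zero sets. An extension to perturbed data would require lower bounds on the singular values of the gradient matrix, which the Frobenius argument does not provide.

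\end{document}
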